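# Optimal classical shadows for multi-round experiments on unitary channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows of a $d$-dimensional unitary channel predict experiments that use the channel once, at a cost well below the $d^2$ queries of tomography. We determine the cost for experiments that use the channel repeatedly. Predicting arbitrary experiments of bounded size with $r$ adaptive rounds, including ancillas and time reversal, takes $\Theta(d^{2-1/(2r)})$ queries. The exponent is set by the number of rounds; parallel calls cost only a factor polynomial in their number. Below the tomographic scale, our bounds also match in the precision, the confidence and the number of predictions, with no logarithmic loss. The optimal learner is nonadaptive and needs no ancilla or quantum memory. If the record of the channel may be quantum, the cost of one prediction drops to $\Theta(d^{2-1/r})$. We also obtain optimal shadows for general out-of-time-ordered correlators, and show that $O(d^{8/3})$ queries suffice at every fixed depth for arbitrary noisy channels, whose tomography costs $d^4$.

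## I. Introduction

A complete description of an unknown unitary $U$ on a $d$-dimensional system costs $\Theta(d^2)$ queries [1]. In return, one can calculate the outcome of any later experiment that involves $U$. Classical shadow estimation [2] seeks a cheaper record that still predicts quantities chosen after the data have been taken.

For channels, this idea was introduced in Refs. [3, 4]. Li, Yi, Zhou and Zhu [5] showed that, with collective measurements, the linear properties $\mathrm{Tr}(OU\rho U^\dagger)$ can be predicted from $O(d)$ to $O(d^{3/2})$ queries, depending on the Frobenius norm of $O$. He et al. [6] then found the optimal dependence on the precision when that norm is constant.

Linear properties describe experiments that call $U$ once. Repeated evolution with control pulses, echo sequences and quantum algorithms call it several times, and errors in the record are then passed from one call to the next. Ref. [5] treated one such quantity, the out-of-time-ordered correlator (OTOC), and obtained a bound of order $d^2$, the cost of tomography. This leaves a basic question: which experiments can be predicted without learning the unitary?

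We show that the answer is governed by the adaptive depth $r$ of the experiment. To predict $M$ experiments of bounded size within error $\epsilon$, with failure probability $\delta$, the number of queries that is necessary and sufficient is
$$
\Theta\!\left(d^2\left(\frac{\ln(M/\delta)}{d\epsilon^2}\right)^{1/(2r)}\right),
$$
whenever the ratio in parentheses is at most one. The costs $d^{3/2},d^{7/4},d^{11/6},\dots$ form a strict hierarchy between shadow estimation and tomography. Every constant depth allows a polynomial saving, and at depth $\log d$ the saving is gone. Table I lists our results.

**Table I.** Query complexity at constant precision and confidence, for one experiment of bounded size. "Memory" means quantum memory during learning.

| Quantity to be predicted | Previous bounds | This work |
|---|---|---|
| One call, arbitrary observable | $\Omega(d)$; $O(d^{3/2})$ with memory [5, 6] | $\Theta(d^{3/2})$, no memory |
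| Depth $r\ge2$ | $\Omega(d)$ [6]; $O(d^2)$ [1] | $\Theta(d^{2-1/(2r)})$, no memory |
| Depth $r\ge 2$, quantum record | $O(d^2)$ [1] | $\Theta(d^{2-1/r})$ |
| Any depth, general channel | $O(d^4)$ [7] | $O(d^{8/3})$ |
| Four-point OTOC, infinite temperature | $O(d^2)$ [1, 5] | $O(d^{3/2})$, no memory |

Section II defines the task. Section III gives the protocol, and Sec. IV proves the lower bound. Section V treats quantum records and general channels. Section VI discusses earlier work, Sec. VII applies the results to OTOCs, and Sec. VIII concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation and definitions

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\mathrm{tr}=\mathrm{Tr}/d$. For a random scalar, $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$. We set $|X\rangle\!\rangle=(X\otimes I)\sum_i|ii\rangle$. The letters $c,C$ denote positive universal constants that may change from line to line. The universal constant $\epsilon_0$ is chosen last, and is sufficiently small.

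**Definition 1.** An *experiment of depth $r$ and size $T$* prepares
$$
|\phi_U\rangle=(V_r^{\otimes w_r}\otimes I)A_r\cdots(V_1^{\otimes w_1}\otimes I)A_1|0\rangle
$$
and has value $f(U)=\langle\phi_U|O|\phi_U\rangle$. Here each $V_j$ is $U$ or $U^\dagger$, and $\sum_jw_j\le T$. The $A_j$ are unitaries on a workspace of any finite dimension, and $O$ is Hermitian with $\|O\|\le1$.

Mixed inputs, intermediate measurements and feedback operations are included by purification.

### B. Learning with classical and quantum records

**Definition 2.** A *learner* queries the channel $U(\cdot)U^\dagger$ and outputs a record. A *predictor* receives the record and descriptions of $M$ experiments of depth $r$ and size $T$, and makes no queries. For every $U$ and every list of experiments, it must estimate all $M$ values within $\epsilon$ with probability at least $1-\delta$. The least number of queries is denoted $N_{\rm cl}$ if the record is classical, and $N_{\rm q}$ if it may be a quantum state.

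In both cases the learner may use quantum memory between queries. Throughout, $1\le r\le T$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/3$. We put
$$
L=\ln(M/\delta),\qquad x=\frac{L}{d\epsilon^2}.
$$
Note that $x\ge1/(d\epsilon_0^2)$, and that $x\le1$ forces $d\ge L/\epsilon_0^2$.

## III. Protocol for multi-round prediction

### A. Learning phase

Each run uses the channel once and then measures in a Haar-random basis. On a state $\chi$, the outcome $\phi$ has density $d|\langle\phi|\chi\rangle|^2$ with respect to the uniform measure. There are two kinds of runs.

1. **Reference runs.** Use the input $|0\rangle$, in $n_0=\lceil CT^2d/\epsilon^2\rceil$ runs.
2. **Probe runs.** Draw a uniform unit vector $\psi\in\mathbb C^d$, including its phase. Put $w=\||0\rangle+|\psi\rangle\|^2$ and use the input $(|0\rangle+|\psi\rangle)/\sqrt w$. Take $2T$ batches of $n$ independent runs.

Let $u=U|0\rangle$. Pure-state tomography with these measurements reaches infidelity $\zeta$, with failure probability $\delta/2$, from $O((d+\ln(1/\delta))/\zeta)$ copies [8]. For $x\le 1$, the reference runs thus give a unit vector $v$ with $|\langle v|u\rangle|^2\ge1-c\epsilon^2/T^2$, where $c$ is as small as we like. We condition on such a $v$. No experiment depends on the global phase of $U$, so we choose that phase to make $\langle v|u\rangle>0$. Then $\|u-v\|\le \sqrt{2c}\,\epsilon/T$.

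The component $|0\rangle$ of the probe acts as the reference beam does in homodyne detection. It lets us estimate the matrix $U$ itself, rather than its Choi operator. From a probe run form the snapshot
$$
Y=d\,w\,s(\phi)\,D^{-1}|\phi\rangle\langle\psi|,\qquad
s(\phi)=\frac{\langle\phi|v\rangle}{|\langle\phi|v\rangle|},\qquad
D=\frac{d\mu}{d+\frac12}\Big(I+\tfrac12|v\rangle\langle v|\Big),
$$
where $\mu$ is the mean of $|\langle v|\phi\rangle|$ for uniform $\phi$. Let $\hat U_1,\dots,\hat U_{2T}$ be the batch averages of $Y$. The vector $v$ enters only in postprocessing, so the runs are nonadaptive.

Call a random $d\times d$ matrix $\Delta$ *$(p,\beta,\tau)$-flat* if
$$
(\mathbb E\|\Delta\|^p)^{1/p}\le\beta
\qquad\text{and}\qquad
\|\mathrm{Tr}(A\Delta)\|_{L^p}\le\beta\tau\|A\|_2\quad\text{for every matrix }A .
$$
This property passes to $\Delta^\dagger$. The next lemma is proved in Appendix A.

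**Lemma 1.** We have $\|\mathbb EY-U\|\le C\|u-v\|$. If $2\le p\le d\le n$, then $\hat U_i-\mathbb EY$ is $(p,\beta,\tau)$-flat with $\beta=Cd/\sqrt n$ and $\tau=\sqrt{p/d}$.

We will typically have $n\ll d^2$, so that $\beta\gg1$ and each $\hat U_i$ is mostly noise.

### B. Prediction phase

A *layered form* with $m$ slots and $k$ layers is a multilinear function
$$
F(X_1,\dots,X_m)=\langle a|B_kX_{\Lambda_k}B_{k-1}\cdots B_1X_{\Lambda_1}B_0|b\rangle,
\qquad X_\Lambda=\bigotimes_{i\in\Lambda}X_i\otimes I .
$$
Here $a,b$ are unit vectors, the $B_j$ are contractions, and the layers $\Lambda_1,\dots,\Lambda_k$ partition $\{1,\dots,m\}$. For a set $S$ of slots put $h(S)=\max_j|S\cap\Lambda_j|$, so that $h(S)\ge|S|/k$.

Writing out the bra and the ket expresses $f(U)$ as a layered form with $2r$ layers and at most $2T$ slots, each holding $U$ or $U^\dagger$. The predictor puts $\hat U_i$ or $\hat U_i^\dagger$, respectively, into slot $i$, and outputs the real part.

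The noise is multiplied from layer to layer. However, in any one layer of our choice, all noisy slots can be bounded through their small matrix elements at once. This is why depth, and not size, sets the exponent.

**Lemma 2.** Let $p\ge2$ and $\gamma\ge1$. Let the $X_i$ be fixed with $\|X_i\|\le\gamma$, and let the $\Delta_i$ be independent and $(p,\beta,\tau)$-flat. If $\tau\le\epsilon'y$ with $\epsilon',y\in(0,1]$, then
$$
\|F(X+\Delta)-F(X)\|_{L^p}\le\gamma^m\sum_{S\ne\emptyset}\beta^{|S|}\tau^{h(S)}
\le\gamma^m\epsilon'\big[(1+\beta y^{1/k})^m-1\big].
$$

*Proof.* We first show that, for every operator $A$ on $(\mathbb C^d)^{\otimes h}$,
$$
\|\mathrm{Tr}[A(\Delta_1\otimes\cdots\otimes\Delta_h)]\|_{L^p}\le(\beta\tau)^h\|A\|_2. \tag{1}
$$
Write $A=\sum_{ij}|i\rangle\langle j|\otimes A_{ij}$ and $Z_{ij}=\mathrm{Tr}[A_{ij}(\Delta_2\otimes\cdots\otimes\Delta_h)]$. Condition on $Z$ and use the flatness of $\Delta_1$, followed by the triangle inequality in $L^{p/2}$. This bounds the left side by $\beta\tau(\sum_{ij}\|Z_{ij}\|_{L^p}^2)^{1/2}$. Induction on $h$ gives (1).

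By multilinearity, $F(X+\Delta)-F(X)=\sum_{S\neq\emptyset}F_S$, where $F_S$ has $\Delta_i$ in the slots of $S$ and $X_i$ elsewhere. Choose a layer $\Lambda$ with $|S\cap\Lambda|=h(S)$, and condition on the $\Delta_i$ outside it. Then
$$
F_S=\langle a'|\bigotimes_{i\in S\cap\Lambda}\Delta_i\otimes I|b'\rangle,
\qquad \|a'\|\|b'\|\le\gamma^m\prod_{i\in S\setminus\Lambda}\|\Delta_i\| .
$$
This has the form in (1), with $A$ a partial trace of $|b'\rangle\langle a'|$. Hence $\|A\|_2\le\|A\|_1\le\|a'\|\|b'\|$. By independence, $\|F_S\|_{L^p}\le\gamma^m\beta^{|S|}\tau^{h(S)}$. Finally, $\tau^{h(S)}\le\epsilon'y^{|S|/k}$, and we sum over $S$. ∎

### C. Performance guarantee

**Theorem 1.** If $x\le1$, the protocol completes the task of Definition 2 with at most $CT^3d^2x^{1/(2r)}$ queries.

*Proof.* Choose $n_0$ so that $\|\mathbb EY-U\|\le\epsilon/(8T)$, and put $\gamma=1+\epsilon/(8T)$. Replacing $U$ by $\mathbb EY$ in all slots changes the value by at most $\gamma^{2T}-1\le\epsilon/2$.

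Take $p=2L$, so that $\tau=\sqrt2\,\epsilon\sqrt x$. Take $n=\lceil CT^2d^2x^{1/(2r)}\rceil\ge d$, with $C$ so large that $\beta x^{1/(4r)}\le1/(40T)$. Apply Lemma 2 with $\epsilon'=\sqrt2\,\epsilon$, $y=\sqrt x$ and $k=2r$. The remaining error has $L^p$ norm at most
$$
2\sqrt2\,\epsilon\,(e^{1/20}-1)\le\epsilon/(2e).
$$
By Markov's inequality it exceeds $\epsilon/2$ with probability at most $e^{-2L}\le\delta/(2M)$. A union bound over the experiments and the reference step gives failure probability at most $\delta$.

The number of queries is $2Tn+n_0$. This obeys the stated bound because $d/\epsilon^2\le d^2x\le d^2x^{1/(2r)}$. ∎

## IV. Lower bound for the query complexity

**Theorem 2.** If $x\le1$, then
$$
N_{\rm cl}\ge c\,d^2x^{1/(2r)},\qquad N_{\rm q}\ge c\,d^2x^{1/r}.
$$
This holds even if the learner may query $U$, $U^\dagger$, $U^{\top}$, $\bar U$ and their controlled versions, while the experiments make one forward call per round and have no ancilla. The same bounds hold for the number of bits, respectively qubits, in a record prepared with full knowledge of $U$.

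The constant $c$ does not depend on $r$. In particular, order $d^2$ queries are necessary once $r\ge\log d$.

**Corollary 1.** Fix $r\le T$. For $x\le1$ we have $N_{\rm cl}=\Theta(d^2x^{1/(2r)})$. For $M=1$, $\delta=1/3$ and every $\epsilon\le\epsilon_0$,
$$
N_{\rm cl}=\Theta\big(\max\{d^{2-1/(2r)}\epsilon^{-1/r},\ d^{3/2}\epsilon^{-1}\}\big).
$$

Theorems 1 and 2 give the case $x\le1$. Appendix D treats $x>1$, where the learner uses coherent queries.

### A. Proof of Theorem 2

Let $U$ be Haar random, let $\sigma_U$ be the record, and put $\bar\sigma=\mathbb E_U\sigma_U$. Let $N$ be the larger of $d$ and the number of queries (or bits, or qubits).

The learner's purified final state is a polynomial in the entries of $U$ and $\bar U$, so it lies in a fixed finite-dimensional space. We may therefore take a quantum record to be finite dimensional. Inverses of $\bar\sigma$ are taken on its support. A classical record is a diagonal $\sigma_U$, and sums over continuous outcomes are to be read as integrals.

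#### Part 1: Planting one experiment among many

Define a random *null* experiment $\mathcal E=(A_1,\dots,A_r,G)$ as follows. The $A_j$ are independent Haar unitaries on $\mathbb C^d$, and
$$
|\phi_U\rangle=UA_r\cdots UA_1|0\rangle .
$$
The matrix $G$ is an independent standard Gaussian Hermitian matrix, so that $\mathrm{Tr}(GB)\sim\mathcal N(0,\|B\|_2^2)$ for Hermitian $B$. The observable is $O=G/(4\sqrt d)$ if $\|G\|\le4\sqrt d$, and $O=0$ otherwise.

A *planted* experiment is obtained by adding $\lambda|\phi_U\rangle\langle\phi_U|$ to $G$, where $\lambda=48\epsilon\sqrt d\le\sqrt d$. Its density with respect to the null law is
$$
\ell_U(\mathcal E)=\exp\big(\lambda\langle\phi_U|G|\phi_U\rangle-\lambda^2/2\big).
$$

A standard normal variable exceeds $20\epsilon\sqrt d$ with probability at most $e^{-200d\epsilon^2}\le e^{-200L}$. So a null experiment has value at most $5\epsilon$, except with that probability. Since $d$ is large, the unshifted Gaussian matrix has norm at most $3\sqrt d$ with probability at least $0.99$. So a planted experiment has value above $7\epsilon$, except with probability $0.01+e^{-200L}$.

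Given the record and one experiment $\mathcal E$, run the following test. Insert $\mathcal E$ at a uniformly random position among $M-1$ fresh null experiments, and call the predictor. Accept if the estimate for $\mathcal E$ is the only one above $6\epsilon$.

If $\mathcal E$ is planted, the acceptance probability is
$$
P_1\ge\tfrac23-0.01-Me^{-200L}\ge0.65 .
$$
If $\mathcal E$ is null, its position is independent of everything the predictor sees. The acceptance probability is then
$$
P_0\le(\delta+Me^{-200L})/M\le1.01\,e^{-L}.
$$

#### Part 2: Reduction to a pair of unitaries

Let $0\le Q_{\mathcal E}\le I$ be the accepting operator of the test, and put $\sigma_{\mathcal E}=\mathbb E_U[\ell_U(\mathcal E)\sigma_U]$. Averaging over null $\mathcal E$, we have $P_0=\mathbb E\,\mathrm{Tr}(Q_{\mathcal E}\bar\sigma)$ and $P_1=\mathbb E\,\mathrm{Tr}(Q_{\mathcal E}\sigma_{\mathcal E})$. Since $\|\bar\sigma^{1/4}Q_{\mathcal E}\bar\sigma^{1/4}\|_2^2\le\mathrm{Tr}(Q_{\mathcal E}\bar\sigma)$, the Cauchy–Schwarz inequality gives
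$$
P_1^2\le P_0\;\mathbb E\,\|\bar\sigma^{-1/4}\sigma_{\mathcal E}\bar\sigma^{-1/4}\|_2^2 .
$$

Define
$$
\kappa(U,U')=\mathrm{Tr}\big(\sigma_U\bar\sigma^{-1/2}\sigma_{U'}\bar\sigma^{-1/2}\big).
$$
This is a probability density on pairs of unitaries, with Haar marginals. For a quantum record, it describes the guess $U'$ returned by the pretty good measurement on $\sigma_U$. For a classical record, it describes two independent samples from the posterior.

Integrating over $G$ gives $\mathbb E_G[\ell_U\ell_{U'}]=\exp(\lambda^2|\langle\phi_U|\phi_{U'}\rangle|^2)$. Expanding $\sigma_{\mathcal E}$ therefore yields
$$
\mathbb E_{(U,U')\sim\kappa}\ \mathbb E_{A_1,\dots,A_r}\exp\big(\lambda^2|\langle\phi_U|\phi_{U'}\rangle|^2\big)\ \ge\ \frac{P_1^2}{P_0}\ \ge\ 0.418\,e^{L}. \tag{2}
$$

#### Part 3: Bounding the overlap

We use three lemmas, proved in Appendices B and C. The first says that a query reveals only a constant number of bits about a Haar unitary. Dimension counting would lose a logarithm here.

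**Lemma 3.** Let $z$ be the outcome of any measurement on the record, and let $g_z(U)=P(z|U)/P(z)$ be the posterior density. Then $\Pr[g_z(U)>e^{CN}]\le e^{-N}$.

The second lemma is where the two kinds of record differ.

**Lemma 4.** For $(U,U')\sim\kappa$ we have $\Pr[|\mathrm{tr}(U^\dagger U')|>\eta]\le6e^{-d}$, where
$$
\eta=C\big(N/d^2+d^{-1/2}\big)\ \text{ for a classical record},\qquad
\eta=C\sqrt{N}/d\ \text{ for a quantum record}.
$$

The third shows that every round multiplies the overlap of the states by that of the unitaries, up to a small fluctuation.

**Lemma 5.** If $|\mathrm{tr}(U^\dagger U')|\le\eta\le1/2$ and $\lambda^2\le cd$, then
$$
\mathbb E_{A_1,\dots,A_r}\exp\big(\lambda^2|\langle\phi_U|\phi_{U'}\rangle|^2\big)\le\exp\big(2\lambda^2\eta^{2r}+C\lambda^2/d\big).
$$

Suppose that $\eta\le1/2$. By Lemmas 4 and 5, the left side of (2) is at most
$$
\exp(2\lambda^2\eta^{2r}+C\lambda^2/d)+6e^{\lambda^2-d}\le1.01\exp(2\lambda^2\eta^{2r}),
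$$
because $\epsilon_0$ is small. Hence $2\lambda^2\eta^{2r}\ge L-0.89\ge L/6$, using $L\ge\ln3$. Substituting $\lambda$ gives
$$
\eta\ge x^{1/(2r)}/167 .
$$
This inequality also holds if $\eta>1/2$.

For a quantum record it gives $N\ge cd^2x^{1/r}$. For a classical record the term $d^{-1/2}\le\epsilon_0x^{1/(2r)}$ can be absorbed, which gives $N\ge cd^2x^{1/(2r)}$. Both bounds are at least $cd/\epsilon_0^2>d$, so $N$ is the actual number of queries, bits or qubits. ∎

## V. Quantum records and general channels

The quantum bound of Theorem 2 is attained by simply storing Choi states. This also works for noisy channels. For a general channel on $\mathbb C^d$, Definition 1 is read with forward calls only.

**Theorem 3.** Let $M=1$, $\delta=1/3$ and $x\le1$. A record consisting of $O(T^2d^2x^{1/r})$ copies of the Choi state suffices, both for a unitary and for a general channel. For fixed $r\le T$ it follows that
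$$
N_{\rm q}=\Theta(d^{2-1/r}\epsilon^{-2/r}).
$$

The proof is in Appendix E. Requiring the record to be classical thus costs exactly as much as doubling the depth.

For general channels, classical records beat tomography by a power of $d$ that does not shrink with the depth.

**Theorem 4.** For an arbitrary channel of Kraus rank at most $K$, a classical record that predicts $M$ experiments of size $T$ and any depth can be learned from
$$
O\!\left(L\left[\frac{T^2d^2}{\epsilon^2}+\min\left\{\frac{T^{3/2}\sqrt K\,d^2}{\epsilon},\ \frac{T^{5/3}d^{8/3}}{\epsilon^{4/3}}\right\}\right]\right)
$$
queries.

The proof, in Appendix F, uses collective measurements. By comparison, tomography at constant precision costs $\Theta(Kd^2)$, which is $\Theta(d^4)$ in general [7].

## VI. Comparison with previous works

### A. Shadows of channels

For observables of unrestricted Frobenius norm and $x\le1$, Ref. [5] uses $O(d^{3/2}L/\epsilon)$ queries with collective measurements and $O(d^{5/2}L/\epsilon)$ without them. The lower bound of Ref. [6] is $\Omega(\min\{d/\epsilon^2,d^{3/2}/\epsilon\})$. The case $r=T=1$ of Corollary 1 closes this gap at $\Theta(d^{3/2}\sqrt L/\epsilon)$. It also shows that the single-copy protocol of Ref. [5] is not optimal among protocols without quantum memory, a question raised there.

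Products of independent snapshots were used in Refs. [2, 5, 9], and compositions of channel shadows in Refs. [3, 10]. Theorem 4 relies on the unbiased state estimator of Pelecanos, Spilecki and Wright [11].

### B. Storage of a unitary

If a stored unitary must later be applied to an unknown state, port-based teleportation does so with $O(d^2)$ Choi states [12]. For the average fidelity of that task, a classical record is as good as a quantum one [13]. Theorems 2 and 3 show that the two kinds of record are polynomially separated when the task is prediction.

### C. Query and communication complexity

A quantum algorithm making $r$ queries to an $n$-bit string can be simulated with $O(n^{1-1/(2r)})$ classical queries, and this is essentially tight [14–16]. Girish, Sinha, Tal and Wu [17] conjectured that the same exponent holds for $r$ rounds of parallel queries. Their Fourier-growth bounds also gain by singling out one layer. Our results establish the analogous dependence on depth for unitary shadows, where the learner does not know the algorithm. They do not imply the Boolean conjecture.

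The planted observable is a Gaussian version of the vector-in-subspace problem [18]. Hypercontractivity is a standard tool for communication problems of this type [19, 20], and Ellis et al. [21] transferred it to compact groups by a Gaussian coupling. The link between quantum collision entropy and the pretty good measurement appears in Ref. [22].

## VII. Application in estimating OTOCs

Consider the $2k$-point correlators
$$
\mathcal C_k=\mathrm{Tr}\Big[\rho\prod_{i=1}^k(U^\dagger W_iU\,V_i)\Big],
$$
where the state $\rho$ and the contractions $W_i,V_i$ are specified after learning.

**Proposition 1.** Fix $k$ and let $x\le1$. Predicting $M$ such correlators from a classical record takes $\Theta(d^2x^{1/(2k)})$ queries. If $\rho=I/d$, then
$$
O\big(d\epsilon^{-2}+d^{2-1/k}L^{1/(2k)}\epsilon^{-1/k}\big)
$$
queries suffice. Both upper bounds need only forward queries and single-copy measurements.

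*Proof.* After purifying $\rho$, the correlator is a layered form with $2k$ layers of one slot each. It does not depend on the phase of $U$. So the proof of Theorem 1 applies with $r=T=k$, keeping the complex value.

If $\rho=I/d$, the matrix $A$ in the proof of Lemma 2 is $1/d$ times the product of the other factors. Its Frobenius norm is at most $d^{-1/2}$ times the product of their operator norms. We may therefore replace $\tau$ by $\tau/\sqrt d$, and $x$ by $x/d$ in the choice of $n$. We still have $n\ge d$, and the reference runs cost $O(d/\epsilon^2)$.

For the lower bound, let the $k$ calls in the hard experiments of Sec. IV alternate between $U$ and $U^\dagger$. Their values then have the form $\mathcal C_k$. Appendix C proves Lemma 5 for this case as well, and the rest of the proof is unchanged. ∎

For one four-point OTOC at infinite temperature, this gives $O(d/\epsilon^2+d^{3/2}/\sqrt\epsilon)$. Ref. [5] obtains $O(d^2/\epsilon^2+d^3/\epsilon)$ with single-copy measurements and $O(d/\epsilon^2+d^2/\epsilon)$ with collective ones. The operator shadows of Ref. [23] use a different resource, namely copies of a vectorized Heisenberg operator.

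## VIII. Conclusion

The cost of predicting experiments on an unknown unitary is determined by their adaptive depth. It is $d^{2-1/(2r)}$ with a classical record and $d^{2-1/r}$ with a quantum one. For experiments whose size is polynomial in the number of qubits, these bounds are tight up to polylogarithmic factors at every depth.

Several questions remain. We have not determined the best dependence on $T$, nor the dependence on $M$ for quantum records or for $x>1$. For general channels we have no lower bound matching the exponent $8/3$. Finally, our bounds count queries only, and the predictor still has to simulate the experiment classically.

## Appendix A: Proof of Lemma 1

For a uniform unit vector $\phi$ and a fixed unit vector $a$, the variable $|\langle a|\phi\rangle|^2$ has the $\mathrm{Beta}(1,d-1)$ law. Hence $\|\langle a|\phi\rangle\|_{L^q}\le C\sqrt{q/d}$. By the argument used for (1), independent uniform $\phi,\psi$ satisfy
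$$
\|\langle\psi|B|\phi\rangle\|_{L^q}\le Cq\|B\|_2/d\qquad(q\ge2). \tag{A1}
$$
We also use the following consequence of Hölder's inequality, valid for $Z\ge0$:
$$
\mathbb EZ\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}. \tag{A2}
$$
It gives $\mu\ge(2d)^{-1/2}$, and so $\|D^{-1}\|\le2\sqrt d$.

**Mean.** Let $\mathbb E_0$ denote expectation over independent uniform $\phi,\psi$. The true law of a probe run has density $d|\langle\phi|u+U\psi\rangle|^2/w$. Thus
$$
\mathbb EY=d^2D^{-1}\,\mathbb E_0\big[s(\phi)\,|\langle\phi|u+U\psi\rangle|^2\,|\phi\rangle\langle\psi|\big].
$$
Expand the square. Only the term $\langle u|\phi\rangle\langle\phi|U|\psi\rangle$ survives the average over the phase of $\psi$. Since $\mathbb E_0|\psi\rangle\langle\psi|=I/d$, we obtain
$$
\mathbb EY=D^{-1}D_uU,\qquad D_a:=d\,\mathbb E_0\big[s(\phi)\langle a|\phi\rangle\,|\phi\rangle\langle\phi|\big].
$$

The matrix $D_v=d\,\mathbb E_0[|\langle v|\phi\rangle|\,|\phi\rangle\langle\phi|]$ commutes with all unitaries that fix $v$. Its trace is $d\mu$, and its eigenvalue on $v$ is $d\,\mathbb E_0|\langle v|\phi\rangle|^3=\frac32d\mu/(d+\frac12)$. Therefore $D_v=D$.

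Hölder's inequality, applied to matrix elements, gives $\|D_u-D_v\|\le Cd^{-1/2}\|u-v\|$. Hence $\|\mathbb EY-U\|\le C\|u-v\|$.

**Fluctuations.** The density of the true law has second moment at most $2$ under $\mathbb E_0$, and $w\le4$. By Cauchy–Schwarz and (A1),
$$
\|\mathrm{Tr}(AY)\|_{L^q}\le Cq\|AD^{-1}\|_2\le Cq\sqrt d\,\|A\|_2\qquad(q\ge1).
$$
Let $\Delta=\hat U_i-\mathbb EY$. Bernstein's inequality for subexponential variables [24] gives, for $2\le p\le n$,
$$
\|\mathrm{Tr}(A\Delta)\|_{L^p}\le C\sqrt d\,\big(\sqrt{p/n}+p/n\big)\|A\|_2\le C\sqrt{pd/n}\,\|A\|_2 . \tag{A3}
$$

Take a $1/4$-net of the unit sphere with at most $9^{2d}$ points. Then $\|\Delta\|\le2\max|\langle a|\Delta|b\rangle|$, the maximum being over pairs from the net. Using (A3) with $p=d$,
$$
(\mathbb E\|\Delta\|^d)^{1/d}\le2\cdot9^4\cdot Cd/\sqrt n .
$$
The same bound holds for all lower moments. ∎

## Appendix B: Proof of Lemma 3

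Let $\{\Pi_z\}$ be the measurement. If the record has at most $N$ qubits, then $P(z|U)\le\mathrm{Tr}\,\Pi_z$. The event $g_z(U)>e^b$ then forces $P(z)<e^{-b}\,\mathrm{Tr}\,\Pi_z$, so it has probability at most $2^Ne^{-b}$. It remains to treat learners making at most $N$ queries.

**Haar measure is log-concave in exponential coordinates.** Write $U=e^{iH}$ with $H$ Hermitian and $\|H\|<\pi$. Compare Weyl's integration formulas for unitary and Hermitian matrices. They show that, on this convex set, $H$ has Lebesgue density proportional to
$$
\prod_{j<k}\left(\frac{\sin((\theta_j-\theta_k)/2)}{(\theta_j-\theta_k)/2}\right)^2,
$$
where the $\theta_j$ are its eigenvalues. The function $\ln(\sin t/t)$ is concave on $(-\pi,\pi)$, since its second derivative is $t^{-2}-\sin^{-2}t$. A symmetric concave function of the eigenvalues is a concave function of the matrix [25]. So the law of $H$ is log-concave.

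For any log-concave law and any polynomial $q$ of degree at most $k$, one has
$$
\|q\|_{L^2}\le C^k\|q\|_{L^1}, \tag{B1}
$$
with $C$ independent of the dimension [26].

**Polynomial approximation.** Purify the learner, call its final state $\Psi(H)$, and regard $\{\Pi_z\}$ as a measurement on this state. Every permitted query is $e^{iH'}$, where $H'$ is real-linear in $H$ and $\|H'\|\le\pi$. So the homogeneous part of $\Psi(H)$ of degree $k$ has norm at most $(\pi N)^k/k!$. For $k>20N$ this is at most $2^{-k}$.

Let $\tilde\Psi$ be the truncation at degree $20N$. Put $\tilde P(z|U)=\langle\tilde\Psi|\Pi_z|\tilde\Psi\rangle$ and $\tilde P(z)=\mathbb E_U\tilde P(z|U)$. For every $U$,
$$
\sum_z|\tilde P(z|U)-P(z|U)|\le\iota:=3\cdot2^{-20N}.
$$
Moreover, $\tilde P(z|U)$ is a nonnegative polynomial in $H$ of degree at most $40N$. By (B1), $\mathbb E_U\tilde P(z|U)^2\le C^N\tilde P(z)^2$.

**Tail bound.** The event $\tilde P(z|U)<P(z|U)/2$ has probability at most $2\iota$. The event $\tilde P(z)>2P(z)$ has probability at most $\iota$. Outside these two events, $g_z(U)>e^b$ implies $\tilde P(z|U)>e^b\tilde P(z)/4$, and also $P(z|U)\le2\tilde P(z|U)$. Therefore
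$$
\Pr[g_z(U)>e^b]\le3\iota+8e^{-b}\sum_z\frac{\mathbb E_U\tilde P(z|U)^2}{\tilde P(z)}\le3\iota+16e^{-b}C^N .
$$
This is at most $e^{-N}$ when $b$ is a sufficiently large constant times $N$. ∎

## Appendix C: Proofs of Lemmas 4 and 5

Write $\omega=\mathrm{tr}(U^\dagger U')$. We use concentration on the unitary group [27]: a real function that is $1$-Lipschitz in Frobenius norm deviates from its Haar mean by more than $s$ with probability at most $2e^{-cds^2}$.

### 1. Lemma 4 for a quantum record

The unitary $U'$ is the outcome of the measurement $\bar\sigma^{-1/2}\sigma_{U'}\bar\sigma^{-1/2}\,\mathrm dU'$, and its posterior density is $\kappa$. By Lemma 3, $\kappa\le e^{CN}$ except with probability $e^{-N}$.

For independent Haar unitaries, $\omega$ has mean zero and is $d^{-1/2}$-Lipschitz in $U^\dagger U'$. Hence, under $\kappa$,
$$
\Pr[|\omega|>\eta]\le e^{-N}+4e^{CN-cd^2\eta^2}.
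$$
This is at most $6e^{-d}$ for the stated $\eta$, since $N\ge d$.

### 2. Lemma 4 for a classical record

We first prove the following claim. Let $0\le g,g'\le e^b$ have Haar mean at most one, and let $0<t<1$. Then, for independent Haar $U,U'$,
$$
\mathbb E\big[g(U)g'(U')\,\mathbf 1\{\mathrm{Re}\,\omega\ge3t\}\big]\le e^{2tb-t^2d^2}. \tag{C1}
$$

Let $Z$ be a complex $d\times d$ matrix whose $2d^2$ real coordinates are independent standard Gaussians. In its polar decomposition $Z=UR$, the factor $U$ is Haar and independent of $R$. By symmetry $\mathbb ER=\alpha I$. Since $\mathbb E\,\mathrm{tr}R^2=2d$ and $\mathbb E\,\mathrm{tr}R^4=8d^2$, inequality (A2) gives $\alpha^2\ge d$. Let $Z'=U'R'$ be an independent copy.

The density $\mathcal M_t$ of a $t$-correlated Gaussian pair, relative to an independent pair, satisfies
$$
\ln\mathcal M_t=-d^2\ln(1-t^2)+\frac{2t\,\mathrm{Re}\,\mathrm{Tr}(Z^\dagger Z')-t^2(\|Z\|_2^2+\|Z'\|_2^2)}{2(1-t^2)} .
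$$
When $\mathrm{Re}\,\omega\ge3t$, it follows that
$$
\mathbb E[\ln\mathcal M_t\mid U,U']\ge\frac{t\alpha^2d\,\mathrm{Re}\,\omega-2t^2d^2}{1-t^2}\ge t^2d^2 .
$$
By Jensen's inequality, $\mathbb E[\mathcal M_t\mid U,U']\ge e^{t^2d^2}$ on that event. On the other hand, Gaussian hypercontractivity in its two-function form [28] gives
$$
\mathbb E[g(U)g'(U')\mathcal M_t]\le\|g\|_{L^{1+t}}\|g'\|_{L^{1+t}}\le e^{2tb}.
$$
These two bounds prove (C1).

For a classical record $z$, we have $\kappa(U,U')=\sum_zP(z)g_z(U)g_z(U')$. Let $b=CN$ be as in Lemma 3. Both $(U,z)$ and $(U',z)$ have the law considered in that lemma. So both posterior densities are at most $e^b$, except with probability $2e^{-N}$.

Take $t=2b/d^2+d^{-1/2}$, so that $t^2d^2-2tb\ge d$. Put $\eta=3\sqrt2\,t$; if $t\ge1$ there is nothing to prove. If $|\omega|>\eta$, then $\mathrm{Re}(i^j\omega)\ge3t$ for some $j\in\{0,1,2,3\}$. For each $z$ and $j$, apply (C1) to $g=g_z\mathbf 1\{g_z\le e^b\}$ and $g'(\cdot)=g(i^{-j}\,\cdot)$. Averaging over $z$ gives
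$$
\Pr[|\omega|>\eta]\le2e^{-N}+4e^{-d}\le6e^{-d}.
$$
This proves Lemma 4. ∎

### 3. Lemma 5

Let $\phi_j,\phi_j'$ be the two states after $j$ rounds, and let $o_j=\langle\phi_j|\phi_j'\rangle$. Then $o_0=1$ and
$$
o_j=\langle\phi_{j-1}|A_j^\dagger U^\dagger U'A_j|\phi_{j-1}'\rangle .
$$
Given the earlier rounds, this is a $2$-Lipschitz function of $A_j$ with mean $\omega\,o_{j-1}$. So $\xi_j=o_j-\omega\,o_{j-1}$ satisfies $\|\xi_j\|_{L^q}\le C\sqrt{q/d}$ for $q\ge1$.

Iterating gives $o_r=\omega^r+\xi$ with $\xi=\sum_j\omega^{r-j}\xi_j$. Since $|\omega|\le1/2$, we have $\|\xi\|_{L^q}\le C\sqrt{q/d}$, uniformly in $r$. Summing the exponential series gives $\mathbb Ee^{2\lambda^2|\xi|^2}\le e^{C\lambda^2/d}$ for $\lambda^2\le cd$. The lemma follows from $|o_r|^2\le2\eta^{2r}+2|\xi|^2$.

If a round calls the inverse, then $U^\dagger U'$ is replaced by $UU'^\dagger$ and $\omega$ by $\bar\omega$ in that step. The estimates are unaffected. ∎

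## Appendix D: Corollary 1 at high precision

Let $M=1$, $\delta=1/3$ and $x>1$, so that $\epsilon\sqrt d<\sqrt{\ln3}$. Theorem 2.4 of Ref. [6] shows that predicting one linear property needs $\Omega(\min\{d/\epsilon^2,d^{3/2}/\epsilon\})$ queries. Here this is $\Omega(d^{3/2}/\epsilon)$. We show that $O(T^2\log(2T)\,d^{3/2}/\epsilon)$ queries suffice at every depth.

The algorithm of Ref. [1] uses $O(d^2\theta^{-1}\log(2T))$ queries to a unitary $V$. With probability at least $1-1/(20T)$, it returns a unitary $VW$ with $\min_\varphi\|W-e^{i\varphi}I\|\le\theta$.

Take $\theta=c\epsilon\sqrt d/T$. Run the algorithm on $V=R'UR$, with independent Haar $R,R'$, and undo the two rotations. The result is $\hat U=URWR^\dagger$. Since $V$ is independent of $R$, so is $W$.

Make $2T$ independent runs and condition on their matrices $W$. With probability at least $0.9$, all runs succeed. For each run,
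$$
\hat U/\mathrm{tr}W=U+\Delta,\qquad\Delta=UR\,(W/\mathrm{tr}W-I)\,R^\dagger .
$$
The matrix in parentheses is traceless and has norm at most $4\theta$. Schur orthogonality gives
$$
\mathbb E_R|\mathrm{Tr}(A\Delta)|^2\le\frac{16\theta^2d}{d^2-1}\|A\|_2^2 .
$$
So $\Delta$ is $(2,4\theta,\sqrt{2/d})$-flat. By Lemma 2 with $y=1$, inserting the matrices $\hat U/\mathrm{tr}W$ into the layered form gives an $L^2$ error of at most $\sqrt{2/d}\,[(1+4\theta)^{2T}-1]$. For small $c$ this is at most $\epsilon/10$.

The scalars $\mathrm{tr}W$ are unknown. To remove them, evaluate the form at the matrices $\hat U$ twice, once with the observable $O$ and once with $I$, and output the real part of the ratio. The scalars cancel. By Markov's inequality, with probability at least $0.82$ the ratio is $(f+e_1)/(1+e_2)$ with $|e_1|,|e_2|\le\epsilon/3$. It is then within $\epsilon$ of $f$. The total success probability exceeds $2/3$. ∎

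## Appendix E: Proof of Theorem 3

We may assume that the experiment has exactly $T$ calls, by ignoring unused batches. Consider first a unitary channel.

Each call $i$ occupies two slots of the layered form, one holding $U$ and one holding $U^\dagger$. Put $X_i$ in the first and $X_i'^\dagger$ in the second. The result is
$$
\langle\!\langle X_1'|\cdots\langle\!\langle X_T'|\,W\,|X_1\rangle\!\rangle\cdots|X_T\rangle\!\rangle
$$
for an operator $W$ determined by the experiment. Exchanging $X$ and $X'$ conjugates the value, so $W$ is Hermitian. The primed slots occupy only $r$ layers, one for each round. For a set $S$ of calls, let $h(S)\ge|S|/r$ be the largest number of them in one round.

Store $T$ batches of $n$ copies of $|\Upsilon\rangle=|U\rangle\!\rangle/\sqrt d$. The predictor measures the average of $d^TW$ over all ways of choosing one copy from each batch. Decompose
$$
d^TW|\Upsilon\rangle^{\otimes T}=\sum_{S\subseteq\{1,\dots,T\}}|\xi_S\rangle\otimes|\Upsilon\rangle^{\otimes S^c},\qquad\xi_S\in(\Upsilon^\perp)^{\otimes S}.
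$$
The outcome has mean $\xi_\emptyset=f(U)$. Different sets $S$, and different placements of $\xi_S$ within the batches, give orthogonal vectors. So the variance is $\sum_{S\ne\emptyset}n^{-|S|}\|\xi_S\|^2$.

Let $F_S(E)$ be the value of the form when $X_i'$ is a matrix unit $E_i$ for $i\in S$ and all other arguments equal $U$. Then
$$
\|\xi_S\|^2\le d^{|S|}\sum_E|F_S(E)|^2\le d^{2|S|-h(S)}. \tag{E1}
$$
To see the second inequality, first sum over the matrix units in a layer containing $h(S)$ of them. In the notation of Lemma 2, this gives $\|A\|_2^2\le\|a'\|^2\|b'\|^2$. Each remaining slot contributes a factor of at most $d$, because $\sum_E\|(E\otimes I)\zeta\|^2=d\|\zeta\|^2$ for every vector $\zeta$.

Since $1/d\le\epsilon^2x$, we have $d^{-h(S)}\le\epsilon^2x^{|S|/r}$. The variance is therefore at most
$$
\epsilon^2\big[(1+d^2x^{1/r}/n)^T-1\big].
$$
This is at most $\epsilon^2/3$ for $n\ge4Td^2x^{1/r}$, and Chebyshev's inequality completes the unitary case.

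For a general channel with Kraus operators $K_a$, use the same measurement. Analyze it on the purification $|\Upsilon\rangle=d^{-1/2}\sum_a|K_a\rangle\!\rangle|a\rangle$. Only (E1) needs to be checked.

Dilate every call to an isometry, and let $\phi$ be the resulting output state. Let $\zeta_{\mathbf a}$ be the components of $(O\otimes I)\phi$ in the basis of the environments of the calls in $S$. Let $\phi(E)$ be the output with matrix units in place of those calls. The sum in (E1) becomes $\sum_{\mathbf a,E}|\langle\phi(E)|\zeta_{\mathbf a}\rangle|^2$. The same argument bounds it by $d^{|S|-h(S)}\sum_{\mathbf a}\|\zeta_{\mathbf a}\|^2\le d^{|S|-h(S)}$. ∎

## Appendix F: Proof of Theorem 4

We use the following result [11]; see also Theorem 1.9 of Ref. [29]. From $n$ copies of a state $\rho$ of rank at most $K$, one can obtain an unbiased Hermitian estimator $\hat\rho$ such that, for every Hermitian $X$,
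$$
\mathrm{Var}\,\mathrm{Tr}(X\hat\rho)\le\frac2n\mathrm{Tr}(X^2\rho)+\frac{\ell}{n^2}\mathrm{Tr}(X^2),\qquad\ell=\min\{K,2\sqrt n\}.
$$

Apply this to the Choi state $J/d$, where $J=\sum_a|K_a\rangle\!\rangle\langle\!\langle K_a|$. From $T$ batches we get independent unbiased estimators $\hat J_1,\dots,\hat J_T$ of $J$. On the real space of Hermitian matrices, their covariance operator satisfies $0\le\Sigma\le\Sigma'$, where
$$
\Sigma'(X)=\frac dn(JX+XJ)+\frac{\ell d^2}{n^2}X .
$$

With $W$ as in Appendix E, the experiment has value $f=\mathrm{Tr}(WJ^{\otimes T})$. The estimator $\hat f=\mathrm{Tr}[W(\hat J_1\otimes\cdots\otimes\hat J_T)]$ is unbiased. Let $W_S$ be the contraction of $W$ with $J$ in the calls outside $S$. By independence,
$$
\mathrm{Var}\,\hat f=\sum_{S\ne\emptyset}\langle W_S,\Sigma^{\otimes S}W_S\rangle\le\sum_{S\ne\emptyset}\langle W_S,\Sigma'^{\otimes S}W_S\rangle .
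$$
Expanding $\Sigma'^{\otimes S}$ gives one term for each partition $S=S_1\sqcup S_2\sqcup S_3$, namely
$$
(d/n)^{|S_1|+|S_2|}\,(\ell d^2/n^2)^{|S_3|}\ \mathrm{Tr}(W_SJ_{S_1}W_SJ_{S_2}),\qquad J_{S_i}=J^{\otimes S_i}\otimes I .
$$

Dilate the calls outside $S$. Let $\Gamma$ be the linear map sending $\bigotimes_{i\in S}|X_i\rangle\!\rangle$ to the output vector obtained with $X_i$ in call $i$. Then $W_S=\Gamma^\dagger O\Gamma$, where $O$ acts trivially on the environments.

For Choi operators $J_i'$ of any channels, $\Gamma(\bigotimes_iJ_i')\Gamma^\dagger$ is a normalized state. The identity is $d$ times the Choi operator of the completely depolarizing channel. Hence $B_i=\Gamma J_{S_i}\Gamma^\dagger$ is positive with trace $d^{|S|-|S_i|}$. It follows that
$$
\mathrm{Tr}(W_SJ_{S_1}W_SJ_{S_2})=\mathrm{Tr}(OB_1OB_2)\le\mathrm{Tr}B_1\,\mathrm{Tr}B_2=d^{|S_1|+|S_2|+2|S_3|}.
$$

Summing over all terms,
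$$
\mathrm{Var}\,\hat f\le\big(1+2d^2/n+\ell d^4/n^2\big)^T-1 .
$$
This is at most $\epsilon^2/4$ once
$$
n\ge C\Big[Td^2/\epsilon^2+\min\big\{\sqrt{KT}\,d^2/\epsilon,\ (Td^4/\epsilon^2)^{2/3}\big\}\Big].
$$
Thus $Tn$ queries predict one experiment with probability at least $3/4$. Taking medians over $O(L)$ independent repetitions handles all $M$ experiments. ∎
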